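# The Exact Strong Converse Exponent of Memoryless ISAC Systems with Causal Side Information and Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a finite-alphabet state-dependent channel whose receiver must decode a message and estimate the state. For strictly causal or causal side information at the transmitter, and feedback that is a function of the channel output, Li, Andrei, Djuhera, Mönich and Boche determined the capacity-distortion (C-D) function. For the same two causality levels, we determine the exact exponent of the best probability of completing both tasks, at every rate and distortion level. The formula is single-letter with bounded auxiliary alphabets, and its converse holds at every blocklength without a prefactor. The known C-D function is the boundary of its zero set, so an exponential strong converse follows. The result remains valid when the feedback is a noisy echo. We also let the receiver code over an independent noisy return channel, and characterize both the exponent and the C-D function. In this last case the formulas contain an optimization over the number of rounds of a single-letter conversation. For noncausal side information we prove only an upper bound on the exponent.

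## I. Introduction

### A. Background and Related Works

In integrated sensing and communications (ISAC), one signal carries data and supports the estimation of a channel state. The trade-off between rate and distortion was studied by Sutivong et al. [2] for a state known in advance, by Zhang et al. [3] for an uninformed transmitter, and by Choudhuri et al. [4] for strictly causal and causal state knowledge. Bross and Lapidoth [5] added output feedback. Le Treust and Bloch [6, Thm. IV.4] treated noisy feedback in a coordination setting with a causally known state.

Li et al. [1] allow imperfect side information at the transmitter (SI-T) and feedback of any function of the output. Their Theorem 1 gives the C-D function for strictly causal and causal SI-T, and a lower bound for noncausal SI-T. Its converse is a weak one: beyond the C-D function, it only excludes a vanishing error probability. It does not say how often a code can still succeed there.

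For message transmission alone, the exact decay rate of the success probability above capacity is due to Arimoto [7] and Dueck and Körner [8], and feedback does not change it [9]. For Wyner–Ziv coding, Oohama [10] proved exponential decay and Watanabe [11] found the exact exponent. Wu and Joudeh [12] found it for remote source coding. Tyagi and Watanabe [13] proved a strong converse for interactive function computation with a bounded number of rounds. In ISAC, Ahmadipour et al. [15] proved strong converses for bistatic models and named closed-loop encoding as a direction for future work. To our knowledge, the exponent was not known for the models of [1], [4] or [5].

Our proofs use several existing ideas:

- The converse conditions on the success event and charges violations of Markov chains as divergences [10], [11], [13], [14]. Its auxiliary variables extend those of [1], [4], [5].
- The direct part selects sequences through a shared random order. This is a finite form of the Poisson matching of Li and Anantharam [20], which is also used in [11].
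- Single-letter conversations are due to Kaspi [16] and were developed by Ma and Ishwar [17], [18]. Maor and Merhav [19] studied them over noisy channels, for sources that do not depend on the channel inputs.

Here the observations to be described are produced by the same adaptively driven channel that carries their descriptions. The terminals may also interact at every channel use.

### B. Contributions

All alphabets are finite. In the following statements the SI-T is strictly causal or causal.

1. We determine the exact strong converse exponent of the model in [1] at every rate and distortion, also when the feedback is a noisy echo (Theorem 1). The formula is a finite-dimensional minimization.
2. The same theorem covers a receiver that actively codes over an independent noisy return channel. The formula is then an infimum over a number of rounds, which we do not bound.
3. We obtain the C-D function of this larger model, with an explicit quadratic lower bound on the exponent beyond it (Theorem 2). This contains both equalities of [1, Thm. 1].
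4. Without a return channel and above the minimum distortion, we show that tolerating any fixed failure probability below one gains at most $O(\sqrt n)$ nats over $nC(D)$ (Corollary 1).

We do not determine the noncausal C-D function or exponent. Remark 1 gives a one-sided bound.

### C. Paper Structure

Section II collects the tools. Section III presents the model and the results, and Section IV evaluates two examples. Section V concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $|r|^+=\max\{r,0\}$. We write $Z_i^j=(Z_i,\dots,Z_j)$, which is empty if $j<i$, and $Z^j=Z_1^j$. Relative entropy is $\mathsf D(\cdot\|\cdot)$ and binary entropy is $h(\cdot)$. Boldface letters denote sequences.

**Lemma 1 (Type counting [21]).** Let $Q_{AB}$ be a joint type of length $m$. Its type class has at least $(m+1)^{-|\mathcal A||\mathcal B|}e^{mH(A,B)}$ elements. For any $\mathbf b$, at most $e^{mH(A|B)}$ sequences $\mathbf a$ have joint type $Q_{AB}$ with $\mathbf b$.

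**Lemma 2 (Interactive source coding [16], [17]).** Two terminals observe $A^m$ and $B^m$, where the pairs $(A_i,B_i)$ are i.i.d. Assign each $j\in[k]$ alternately to one of the terminals. Suppose that $V_j-(A,V^{j-1})-B$ is a Markov chain in the rounds of the first terminal, and $V_j-(B,V^{j-1})-A$ in those of the second. Let $\bar d(a,b,\hat s)$ be a bounded distortion function and $\psi$ an estimator.

Then, for every $\epsilon>0$ and all large $m$, there is a code with $k$ alternating messages such that:

- message $j$ has rate at most $I(V_j;A|B,V^{j-1})+\epsilon$ or $I(V_j;B|A,V^{j-1})+\epsilon$, respectively;
- the second terminal attains expected distortion at most $\mathbb E\,\bar d(A,B,\psi(B,V^k))+\epsilon$.

The next bound does not depend on the alphabet of the conditioning variable.

**Lemma 3.** Suppose $\mathsf D(Q_{AB}\|P_{AB})\le\xi\le1$ and $\ell\ge\max\{1,\log|\mathcal A|\}$. Then
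$$|H_Q(A|B)-H_P(A|B)|\le4\ell\sqrt\xi .$$

*Proof.* Assume $\xi>0$ and put $Y=-\ell^{-1}\log P(A|B)\ge0$. Since $\mathbb E_Pe^{\ell Y}\le e^\ell$, Jensen's inequality gives $\mathbb E_Pe^Y\le e$. For $0<s\le1$, the power series gives $e^{\pm sY}\le1\pm sY+s^2(e^Y-1)$. By the variational formula for relative entropy,
$$\pm s\,\mathbb E_QY\le\xi+\log\mathbb E_Pe^{\pm sY}\le\xi\pm s\,\mathbb E_PY+2s^2 .$$
Taking $s=\sqrt\xi$ yields $|\mathbb E_QY-\mathbb E_PY|\le3\sqrt\xi$. Finally, $\ell\,\mathbb E_PY=H_P(A|B)$ and $0\le\ell\,\mathbb E_QY-H_Q(A|B)\le\xi$. ∎

## III. Point-to-Point Channel

### A. Channel Model

The state $S_i$ and the SI-T $T_i$ form i.i.d. pairs with law $P_{ST}$. The SI-T is called $S_T$ in [1]. A memoryless channel $P_{ZY'|XS}$ delivers $Z_i$ to the receiver and an echo $Y'_i$ to the transmitter. Any receiver side information is part of $Z_i$. We collect the transmitter's observations as
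$$E_i=(T_i,Y_i').$$

After seeing $Z_i$, the receiver sends $G_i$ over a memoryless return channel $P_{F|G}$ of capacity $C_F$. The noise of this channel is independent of everything else. The transmitter observes its output $F_i$.

The message $M$ is uniform on $\mathcal M$ and independent of the states and the SI-T. A code of length $n$ consists of:

1. an encoder, with $X_i=f_i(M,E^{i-1},F^{i-1})$ in the strictly causal case and $X_i=f_i(M,E^{i-1},F^{i-1},T_i)$ in the causal case;
2. a return encoder $G_i=g_i(Z^i)$;
3. a decoder $\hat M(Z^n)$ and an estimator $\hat S^n(Z^n)$.

The model of [1] is the case $Y'=\phi(Z)$ and $|\mathcal F|=1$. We scale the distortion function so that $0\le d\le1$, and write $d^n=\frac1n\sum_i d(S_i,\hat S_i)$. One of the two causality levels is fixed throughout.

**Definition 1.** For $R,D\ge0$, the optimal success probability is
$$p_n(R,D)=\sup\Pr\{\hat M=M,\ d^n\le D\},$$
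where the supremum is over codes with $|\mathcal M|\ge e^{nR}$.

The pair $(R,D)$ is *achievable* if some sequence of codes satisfies $\liminf\frac1n\log|\mathcal M|\ge R$, $\Pr\{\hat M\ne M\}\to0$ and $\limsup\mathbb E\,d^n\le D$. The C-D function $C(D)$ is the supremum of such $R$.

Shared or private randomness does not increase $p_n$, because its best realization can be fixed.

### B. Strong Converse Exponent

A *$k$-round test distribution* consists of a pmf $Q$ of $(U,S,E,Z,V^k,\hat S)$ on finite alphabets and a map $x:\mathcal U\times\mathcal T\to\mathcal X$. In the strictly causal case, $x(u,t)$ must not depend on $t$. With $e=(t,y')$, put
$$W(s,e,z|u)=P_{ST}(s,t)\,P_{ZY'|XS}(z,y'|x(u,t),s).$$
We require only that
$$w(Q)=-\mathbb E_Q\log W(S,E,Z|U)<\infty .$$
No independence or Markov condition is imposed.

Round $j$ belongs to the transmitter, written $j\in\mathcal J_T$, if $k-j$ is even. Otherwise it belongs to the receiver, written $j\in\mathcal J_R$. Let $O_j=E$ for $j\in\mathcal J_T$ and $O_j=Z$ for $j\in\mathcal J_R$. If the terminals used the kernels of $Q$ on the true channel, they would produce the law
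$$Q^\circ=Q_U\,W\prod_{j=1}^kQ_{V_j|UO_jV^{j-1}}\;Q_{\hat S|UV^kZ},$$
where kernels on null events are chosen arbitrarily. With all information quantities evaluated under $Q$, define
$$
\begin{aligned}
\Delta(Q)=\mathsf D(Q\|Q^\circ)={}&\mathsf D(Q_{SEZ|U}\|W|Q_U)+\sum_{j=1}^kI(V_j;S,E,Z|U,O_j,V^{j-1})\\
&+I(\hat S;S,E|U,V^k,Z).
\end{aligned}\tag{1}
$$
We call $Q$ *physical* if $\Delta(Q)=0$. In particular, $Q^\circ$ is physical. The forward and backward description rates, and the remaining message rate, are
$$
\begin{aligned}
a(Q)&=\sum_{j\in\mathcal J_T}\big[H(V_j|U,Z,V^{j-1})-H(V_j|U,E,V^{j-1})\big],\\
b(Q)&=\sum_{j\in\mathcal J_R}\big[H(V_j|U,E,V^{j-1})-H(V_j|U,Z,V^{j-1})\big],\\
\rho(Q)&=I(U;Z)-a(Q).
\end{aligned}
$$
The Dueck–Körner function of the return channel is
$$\Gamma(r)=\min_{Q_{GF}}\big\{\mathsf D(Q_{F|G}\|P_{F|G}|Q_G)+|r-I(G;F)|^+\big\}.$$
It vanishes for $r\le C_F$. Finally, let
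$$\Phi(R,D)=\inf_{k\ge1}\ \inf_{Q:\ \mathbb E_Qd(S,\hat S)\le D}\Big\{\Delta(Q)+|R-\rho(Q)|^++\Gamma(b(Q))\Big\},\tag{2}$$
with $\inf\varnothing=\infty$. The restriction of (2) to $k=1$ reads
$$
\begin{aligned}
\Phi_1(R,D)=\inf_{Q:\ \mathbb E_Qd\le D}\Big\{&\mathsf D(Q_{SEZ|U}\|W|Q_U)+I(V;S,Z|U,E)+I(\hat S;S,E|U,V,Z)\\
&+\big|R-I(U,V;Z)+I(V;E|U)\big|^+\Big\}.
\end{aligned}\tag{3}
$$

**Proposition 1.**

1. Every test distribution satisfies
$$\Delta-\rho=w-H(Z)-H(S,E|U,V^k,Z,\hat S).\tag{4}$$
2. Every test distribution satisfies
$$0\le I(V^k;E|U,Z)-a=I(V^k;Z|U,E)-b\le\Delta .$$
3. If test distributions are mixed and the mixing variable is included in $U$, then $w,\Delta,a,b$ and $\mathbb E\,d$ are averaged, and $\rho$ is at least its average.
4. Any one-round test distribution can be replaced by one with the same $(\Delta,\rho,\mathbb E\,d)$ and with $|\mathcal U|\le|\mathcal Z|+3$ and $|\mathcal V|\le|\mathcal E|+|\mathcal Z|+2$. Hence (3) is attained whenever it is finite.

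*Proof.* See Appendix A. ∎

**Theorem 1.** For strictly causal or causal SI-T and all $R,D\ge0$,
$$p_n(R,D)\le e^{-n\Phi(R,D)}\quad\text{for every }n,$$
and
$$\lim_{n\to\infty}-\frac1n\log p_n(R,D)=\Phi(R,D).$$
If $C_F=0$, and in particular in the model of [1], then $\Phi=\Phi_1$.

*Proof.* See Appendix B. ∎

**Remark 1.** Suppose instead that the encoder knows $T^n$ noncausally. Then $\limsup-\frac1n\log p_n(R,D)$ is at most the expression (2) for the causal case, with $\Delta$ and $\rho$ both reduced by $I(U;T)$. This is also proved in Appendix B. We claim no matching converse.

### C. Capacity-Distortion Function

Let $\mathcal R$ be the closure of the set of $(R,B,D)\in\mathbb R^3$ for which some physical test distribution satisfies
$$R\le I(U;Z)-I(V^k;E|U,Z),\qquad B\ge I(V^k;Z|U,E),\qquad D\ge\mathbb E\,d(S,\hat S).$$
Here $k$ is arbitrary if $C_F>0$, and $k=1$ if $C_F=0$. In the latter case the set is already closed, by Proposition 1.

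**Theorem 2.** For strictly causal or causal SI-T, a pair $(R,D)$ with $R,D\ge0$ is achievable if and only if $(R,C_F,D)\in\mathcal R$. Moreover, if $\delta$ is the distance from $(R,C_F,D)$ to $\mathcal R$ in the maximum norm, then
$$\Phi(R,D)\ge\min\Big\{1,\Big(\frac{\delta}{17\ell}\Big)^2\Big\},\qquad\ell=\log\big(3|\mathcal E||\mathcal Z||\mathcal F|\big).\tag{5}$$

*Proof.* See Appendix C. ∎

Let $D_{\min}$ be the least $D$ for which $(0,D)$ is achievable. For $C_F=0$ and $D\ge D_{\min}$, Theorem 2 gives
$$C(D)=\max\big[I(U;Z)-I(V;T,Y'|U,Z)\big],\tag{6}$$
where the maximum is over physical one-round distributions with $\mathbb E\,d\le D$. For $Y'=\phi(Z)$, this is the formula of [1, Thm. 1]. Its extension to a noisy echo is close to [6, Thm. IV.4], and we do not count it among our contributions.

**Corollary 1.** Let $C_F=0$, $D>D_{\min}$ and $0<\epsilon<1$. Every code with $\Pr\{\hat M=M,\ d^n\le D\}\ge\epsilon$ satisfies
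$$\log|\mathcal M|\le nC(D)+O(\sqrt n),$$
where the constant depends only on the system, $D$ and $\epsilon$.

*Proof.* Put $R=\frac1n\log|\mathcal M|$ and $\eta=17\ell\sqrt{n^{-1}\log(1/\epsilon)}$. For large $n$, Theorem 1 and (5) give $\delta\le\eta$. Thus $R-\eta\le C(D+\eta)$. The function (6) is concave by Proposition 1, so $C(D+\eta)\le C(D)+O(\eta)$. ∎

### D. Discussion

The three terms in (2) are the costs of three kinds of luck. The term $\Delta$ pays for atypical channel behavior, and for descriptions and estimates that happen to match data their producer never saw. The second term pays for guessing what the forward channel cannot carry. The third pays for overloading the return channel.

For nonphysical $Q$, summands of $a$ and $b$ can be negative: the listener may be less uncertain about a description than the speaker. Formula (2) credits this surplus to the other descriptions in the same direction and, in the forward direction, to the message. The effect resembles bits-back coding [22]. To attain it, our code selects the channel codeword and all pending descriptions jointly, as one item from one list.

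Theorem 2 shows that the return channel affects the C-D function only through its capacity. By Theorem 1, it affects the exponent only through $\Gamma$.

### E. Special Cases

In the following two cases the descriptions $V^k$ can be eliminated. Both hold for $Y'=\phi(Z)$ and any return channel, so neither kind of feedback changes the exponent.

*1) No SI-T.* If $T$ is constant, as in [3], then
$$\Phi(R,D)=\min_{Q_{XSZ\hat S}:\ \mathbb E d\le D}\Big\{\mathsf D(Q_{SZ|X}\|P_SP_{Z|XS}|Q_X)+I(S;\hat S|X,Z)+|R-I(X;Z)|^+\Big\}.$$
Indeed, $E$ is a function of $Z$ and $X$ is a function of $U$. Hence $a\le0$ and $\rho\ge I(X;Z)$. By (4),
$$\Delta+|R-\rho|^+\ge w-H(Z)-H(S|X,Z,\hat S)+\max\{I(X;Z),R\}.$$
The right side is the displayed objective. Equality holds for $k=1$, $U=X$ and constant $V$, where also $\Gamma(b)=0$.

*2) Exact state recovery.* If $T=S$ and $d$ is the Hamming distortion, then
$$\Phi(R,0)=\min_{Q_{USZ},\,x}\ \max\big\{w-H(S,Z|U),\ R+w-H(Z)\big\}.\tag{7}$$
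Here $\hat S=S$ and $E$ is a function of $(S,Z)$. So (1) gives $\Delta\ge w-H(S,Z|U)$, and (4) gives $\Delta+R-\rho=R+w-H(Z)$. The choice $k=1$, $V=S$ attains the first bound.

## IV. Examples

### A. Additive State

Let $Z=X+S+N$ modulo $q$, with independent noise $N$. Take $T=S$, $Y'=\phi(Z)$ and Hamming distortion. In (7), $w$ depends only on $Q_{SN}$. Also $H(S,Z|U)\le H(S,N)$ and $H(Z)\le\log q$, with equality in both when $U=X$ is uniform and independent of $(S,N)$.

Write the maximum in (7) as a maximum over convex combinations with weight $\theta$. The resulting objective is convex in $Q_{SN}$ and linear in $\theta$. The minimax theorem gives, for both causality levels,
$$\Phi(R,0)=\max_{0\le\theta\le1}\theta\Big[R-\log q+H_{\frac1{1-\theta}}(S)+H_{\frac1{1-\theta}}(N)\Big],$$
where $H_\alpha$ is the Rényi entropy under the true laws.

### B. A System That Benefits from the Return Channel

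Let $S=(T,B)$ consist of two independent uniform bits. Let $X$ be binary and $Z=(X,B)$. The SI-T is strictly causal and there is no echo. The receiver must reproduce the product $TB$ with zero Hamming distortion.

First let $C_F=0$. Under a physical one-round distribution, $(U,V,T)$ is independent of $B$. Zero distortion on $\{B=1\}$ then forces $H(T|U,V)=0$. Thus (6) gives $C(0)=0$, and the success probability decays exponentially at every $R>0$.

Now let $C_F\ge\log2$. For any test distribution with zero distortion, put $\pi=Q(B=1)$. By (1), $\Delta\ge\log2-h(\pi)$. In (4) we have $w=2\log2$ and $H(Z)\le\log2+h(\pi)$, and the last entropy is at most $(1-\pi)\log2$. Therefore
$$\Phi(R,0)\ge\min_\pi\Big\{\log2-h(\pi)+|R-(1-\pi)\log2|^+\Big\}.$$
Equality is attained by $V_1=B$ and $V_2=TB$, with $U=X$ and $T$ uniform and $U,T,B$ independent. For this choice $b=h(\pi)\le C_F$. Minimizing over $\pi$ gives
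$$\Phi(R,0)=\begin{cases}0,&R\le\frac12\log2,\\[2pt] \log2-h(R/\log2),&\frac12\log2\le R\le\frac23\log2,\\[2pt] R-\log\frac32,&R\ge\frac23\log2.\end{cases}$$

## V. Conclusion

For finite memoryless ISAC systems with strictly causal or causal SI-T, we determined the exact exponent of the probability of joint decoding and estimation. This strengthens both equalities of [1, Thm. 1] and extends them to noisy echoes and coded feedback. Without a return channel, the exponent is a finite-dimensional minimization. With one, our characterization involves conversations of unbounded length. The noncausal exponent, and the error exponent below the C-D function, are not determined here.

## Appendix A: Proof of Proposition 1

*Part 1.* Expanding $\mathsf D(Q\|Q^\circ)$ gives
$$\Delta=w+\sum_jH(V_j|U,O_j,V^{j-1})+H(\hat S|U,V^k,Z)-H(S,E,Z,V^k,\hat S|U).\tag{8}$$
Expand the last entropy in the order $Z,V_1,\dots,V_k,\hat S,(S,E)$. This yields
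$$\Delta=w-H(Z|U)-a-H(S,E|U,V^k,Z,\hat S).$$
Subtracting $\rho=I(U;Z)-a$ gives (4).

*Part 2.* For each $j$,
$$H(V_j|U,Z,V^{j-1})-H(V_j|U,E,V^{j-1})=I(V_j;E|U,Z,V^{j-1})-I(V_j;Z|U,E,V^{j-1}).$$
By the chain rule, both differences in the claim equal
$$\sum_{j\in\mathcal J_T}I(V_j;Z|U,E,V^{j-1})+\sum_{j\in\mathcal J_R}I(V_j;E|U,Z,V^{j-1}).$$
This lies in $[0,\Delta]$ by (1).

*Part 3.* Equalize the numbers of rounds by prepending constant rounds. Every term is conditioned on $U$ and is therefore averaged, except the term $H(Z)$ in $\rho$, which is concave.

*Part 4.* For $k=1$,
$$\rho=H(Z)-H(E|U)+H(E|U,V)-H(Z|U,V).$$
Fix $u$ and keep the conditional laws given each $(u,v)$. Reweight $v$ so as to preserve $Q_{E|U=u}$, $Q_{Z|U=u}$, and the conditional values given $U=u$ of
$$H(E|U,V)-H(Z|U,V),\qquad w-H(S,E|U,V,Z,\hat S),\qquad\mathbb E\,d .$$
These are $|\mathcal E|+|\mathcal Z|+1$ linear conditions. By Carathéodory's theorem, $|\mathcal E|+|\mathcal Z|+2$ values of $v$ suffice. They can be relabeled separately for each $u$. By (4), the triple $(\Delta,\rho,\mathbb E\,d)$ is unchanged.

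Next reweight $u$ so as to preserve $Q_Z$, $\Delta$, $\rho-H(Z)$ and $\mathbb E\,d$. This needs at most $|\mathcal Z|+3$ values. There are then finitely many maps $x$. For each of them, the feasible set of (3) is compact and the objective is continuous. ∎

## Appendix B: Proof of Theorem 1

### A. Proof of Achievability

Fix a $k$-round test distribution $Q$ with $\mathbb E_Qd\le D$. Fix also a pmf $Q_{GF}$ with
$$c=-\mathbb E_{Q_{GF}}\log P_{F|G}(F|G)<\infty .$$
Fix a number of blocks $L$, and let $m=\lfloor n/L\rfloor$.

Round the masses of $Q$ down to multiples of $1/m$, and put the remaining mass on a support point of least distortion. This gives a type whose support and distortion are no larger than those of $Q$. Round $Q_{GF}$ to a type within its support as well. All the quantities below change by $o(1)$ as $m\to\infty$, so we keep the same symbols for the rounded laws.

The message is $(\mu_1,\dots,\mu_L)\in[K]^L$, with $K=\lceil e^{(m+1)R}\rceil$. Thus $K^L\ge e^{nR}$. The $j$-th description of block $t$, denoted $\mathbf v_j(t)$, is exchanged during block $t+j$.

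*1) Codebook generation.* A forward item and a backward item of block $t\in[L]$ are, respectively, tuples of the form
$$\Big(\mu,\ \mathbf u(t),\ (\mathbf v_j(t-j))_{j\in\mathcal J_T,\,j<t}\Big),\qquad\Big(\mathbf g(t),\ (\mathbf v_j(t-j))_{j\in\mathcal J_R,\,j<t}\Big),$$
where $\mu\in[K]$ and all sequences have length $m$. For each block and direction, draw independently a uniformly random order on all items. Reveal the orders to both terminals.

For each block and direction, each terminal forms a list and adopts its first item in that order. If the list is empty, it adopts a fixed default. Each terminal thus has its own versions of the exchanged sequences. In both directions, descriptions are admitted to the lists as follows:

- The transmitter admits $\mathbf v_j(t-j)$ if it has joint type $Q_{UEV^j}$ with the transmitter's versions of $(\mathbf u,\mathbf e,\mathbf v_1,\dots,\mathbf v_{j-1})(t-j)$.
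- The receiver admits it if it has joint type $Q_{UZV^j}$ with the receiver's versions of $(\mathbf u,\mathbf z,\mathbf v_1,\dots,\mathbf v_{j-1})(t-j)$.

These versions are all available before block $t$ begins.

*2) Encoding.* At the start of block $t$, the transmitter lists the forward items with $\mu=\mu_t$, with $\mathbf u(t)$ of type $Q_U$, and with admitted descriptions. Using the adopted item, it sends $x(u_i(t),T_i(t))$ at position $i$. This respects the causality constraint.

At the same time, the receiver lists the backward items with $\mathbf g(t)$ of type $Q_G$ and admitted descriptions. It sends the adopted $\mathbf g(t)$.

*3) Decoding.* At the end of block $t$, the receiver lists the forward items with arbitrary $\mu$, with $(\mathbf u(t),\mathbf z(t))$ of type $Q_{UZ}$, and with admitted descriptions. The adopted $\mu$ is its estimate of $\mu_t$. The transmitter lists the backward items with $(\mathbf g(t),\mathbf f(t))$ of type $Q_{GF}$ and admitted descriptions.

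After block $L$, the receiver draws each missing $\mathbf v_j(t)$, $t+j>L$, uniformly from $\mathcal V_j^m$. It then draws $\hat{\mathbf s}(t)$ uniformly among the sequences having joint type $Q_{UV^kZ\hat S}$ with its versions for block $t$. It uses a default if there is none.

*4) Analysis.* A *good trajectory* specifies the message and, for every $t\in[L]$:

- sequences $(\mathbf u,\mathbf s,\mathbf e,\mathbf z,\mathbf v_1,\dots,\mathbf v_k,\hat{\mathbf s})(t)$ of joint type $Q$;
- sequences $(\mathbf g,\mathbf f)(t)$ of joint type $Q_{GF}$.

The system *follows* the trajectory if the message, the channel variables, the items adopted by both terminals and the receiver's final draws all agree with it. Then the message is decoded correctly, and the average distortion over the $L$ blocks is at most $D$. Different trajectories give disjoint events. By Lemma 1, their number is at least
$$K^L\exp\big\{mL\,[H(U,S,E,Z,V^k,\hat S)+H(G,F)-o(1)]\big\}.\tag{9}$$

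Fix a good trajectory. It determines all the lists, and each of its items lies in both relevant lists. Put
$$A=H(U)+\sum_{j\in\mathcal J_T}H(V_j|U,E,V^{j-1}),\qquad A'=H(G)+\sum_{j\in\mathcal J_R}H(V_j|U,Z,V^{j-1}).$$
Lemma 1 bounds the list sizes in every block as follows.

| Direction | Sender's list | Listener's list |
|---|---|---|
| Forward | $e^{mA}$ | $Ke^{m(A-\rho)}$ |
| Backward | $e^{mA'}$ | $e^{m(A'+b-I(G;F))}$ |

These bounds also hold in the first blocks, since omitting a description omits a nonnegative entropy from the exponent.

Both terminals adopt the prescribed item exactly when it comes first in the union of their lists. The probability of this event is the reciprocal of the size of the union. The orders are independent across blocks and directions. For any orders that produce the prescribed items, the channel variables take their prescribed values with probability $e^{-mL(w+c)}$. Hence the trajectory is followed with probability at least
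$$\frac{K^{-L}\,e^{-mL[w+c+H(\hat S|U,V^k,Z)]}\,\prod_j|\mathcal V_j|^{-mk}}{\big(e^{mA}+Ke^{m(A-\rho)}\big)^L\,\big(e^{mA'}+e^{m(A'+b-I(G;F))}\big)^L}.\tag{10}$$

Fewer than $L$ channel uses remain. Choose $(s_0,\hat s_0)$ in the support of $Q_{S\hat S}$ with $d(s_0,\hat s_0)\le D$, and output $\hat s_0$ at these positions. Requiring the state to equal $s_0$ there costs a factor no smaller than $P_S(s_0)^L>0$.

Multiply (9) by (10), and use (8) and $c-H(F|G)=\mathsf D(Q_{F|G}\|P_{F|G}|Q_G)$. This gives
$$
\begin{aligned}
\limsup_{n\to\infty}-\frac1n\log p_n(R,D)\le{}&\Delta+|R-\rho|^++\mathsf D(Q_{F|G}\|P_{F|G}|Q_G)\\
&+|b-I(G;F)|^++\frac kL\sum_j\log|\mathcal V_j| .
\end{aligned}
$$
Let $L\to\infty$ and optimize over $Q_{GF}$, $Q$ and $k$. The right side becomes $\Phi(R,D)$.

For Remark 1, the transmitter additionally requires $\mathbf u(t)$ to have joint type $Q_{UT}$ with the SI-T of block $t$. Its forward list then has size at most $e^{m(A-I(U;T))}$. The rest of the calculation is unchanged.

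### B. Proof of Converse

Take a code with $|\mathcal M|\ge e^{nR}$ and success probability $e^{-n\xi}>0$. Put $U_i=(M,E^{i-1},F^{i-1})$. The encoder at time $i$ is a map of $(U_i,T_i)$, or of $U_i$ alone in the strictly causal case. Let $W_i$ be the corresponding kernel. The law of $(M,S^n,E^n,Z^n,F^n)$ is
$$P=\frac1{|\mathcal M|}\prod_{i=1}^nW_i(s_i,e_i,z_i|u_i)\,P_{F|G}(f_i|g_i(z^i)).$$
Let $\tilde P$ be $P$ conditioned on success, so that $\mathsf D(\tilde P\|P)=n\xi$. All entropies and expectations below are taken under $\tilde P$.

*1) The test distribution.* To time $i$, attach the conversation
$$\Pi_i=(F_i,Z_{i+1},F_{i+1},\dots,Z_n,F_n).$$
Each $F_j$ is a round of the receiver, and each $Z_j$ is a round of the transmitter. Append one constant transmitter round, and prepend constant rounds to reach $k=2n$.

Let $J$ be uniform on $[n]$ and independent of everything else. Let $Q$ be the law of
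$$U=(J,U_J),\qquad V^k=\Pi_J,\qquad(S,E,Z,\hat S)=(S_J,E_J,Z_J,\hat S_J),$$
with the map $x$ given by the encoder. This is a test distribution, and $\mathbb E_Qd\le D$. Let $Q_{GF}$ be the law of $(G,F)=(G_J,F_J)$, and put $c=-\mathbb E\log P_{F|G}(F|G)$.

*2) The forward rate.* Define
$$\alpha_i=\sum_{j=i}^nH(Z_j|M,E^{i-1},Z_i^{j-1},F^{j-1}),\qquad\alpha_{n+1}=0 .$$
Consider the transmitter rounds of $\Pi_i$. Conditioned on $(U_i,E_i)$ and the earlier rounds, their entropies sum to $\alpha_{i+1}$. Conditioned on $(U_i,Z_i)$ and the earlier rounds, they sum to $\alpha_i-H(Z_i|U_i)$. Summing the differences over $i$ gives $na=\alpha_1-nH(Z|U)$. Therefore
$$n\rho=nH(Z)-\alpha_1\ge H(Z^n)-H(Z^n|M)=H(M).\tag{11}$$
The last equality holds because $M$ is a function of $Z^n$ under $\tilde P$.

*3) The backward rate.* For $i\le j+1$, define
$$\beta_{i,j}=H(F_j|M,E^{i-1},Z_i^j,F^{j-1}),\qquad\beta=\frac1n\sum_{j=1}^n\beta_{1,j}.$$
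The round $F_j$ of $\Pi_i$ contributes $\beta_{i+1,j}-\beta_{i,j}$ to $nb$. The sum over $i\le j$ telescopes, so
$$b=\frac1n\sum_{j=1}^n(\beta_{j+1,j}-\beta_{1,j})\le H(F)-\beta .$$
Since $G_j$ is a function of $Z^j$, we also have $\beta\le H(F|G)$. Together these give $H(F|G)-\beta\ge|b-I(G;F)|^+$. Hence
$$c-\beta=\mathsf D(Q_{F|G}\|P_{F|G}|Q_G)+H(F|G)-\beta\ge\Gamma(b).\tag{12}$$

*4) The divergence.* The tuple $(U_i,\Pi_i,Z_i,\hat S_i)$ is a function of $(M,E^{i-1},Z^n,F^n)$. By the chain rule,
$$H(S^n,E^n|M,Z^n,F^n)\le\sum_iH(S_i,E_i|U_i,\Pi_i,Z_i,\hat S_i)=nH(S,E|U,V^k,Z,\hat S).$$
Combining this with (4) and the first equality in (11) gives
$$n\Delta\le nw-\alpha_1-H(S^n,E^n|M,Z^n,F^n).\tag{13}$$
The chain rule also gives $H(M,Z^n,F^n)=H(M)+\alpha_1+n\beta$. Using the factorization of $P$, and then (13), (11) and (12), we obtain
$$
\begin{aligned}
n\xi&=\log|\mathcal M|+nw+nc-H(M)-\alpha_1-n\beta-H(S^n,E^n|M,Z^n,F^n)\\
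&\ge n\Delta+\big[\log|\mathcal M|-H(M)\big]+n(c-\beta)\\
&\ge n\big[\Delta+|R-\rho|^++\Gamma(b)\big]\\
&\ge n\Phi(R,D).
\end{aligned}
$$
The third line uses that $\log|\mathcal M|-H(M)$ is nonnegative and at least $n(R-\rho)$.

*5) The case $C_F=0$.* Here $F^n$ is independent randomness at the transmitter, so $p_n$ is the same as for $|\mathcal F|=1$. In that case all receiver rounds above are constant. Merging the transmitter rounds into one variable leaves $\Delta$ and $\rho$ unchanged, by the chain rule. Thus $p_n\le e^{-n\Phi_1}$. Since $\Phi\le\Phi_1$ and the exponent equals $\Phi$, we conclude that $\Phi=\Phi_1$. ∎

## Appendix C: Proof of Theorem 2

### A. Proof of Achievability

Let $Q$ be physical and $0\le R'<\rho(Q)$. Assume that $k=1$ or $b(Q)<C_F$. We first show that $(R',\mathbb E_Qd)$ is achievable.

Replace the estimator of $Q$ by an optimal deterministic one. Apply Lemma 2 with $A=(U,E)$, $B=(U,Z)$ and $\bar d=\mathbb E_Q[d(S,\hat s)|U,E,Z]$. The total forward and backward rates are at most $a+k\epsilon$ and $b+k\epsilon$. Choose $\epsilon$ so that $R'+a+k\epsilon<I(U;Z)$ and, if $k>1$, also $b+k\epsilon<C_F$.

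Use $L+k$ blocks of length $m$. For $t\in[L]$, message $j$ of the conversation about block $t$ is sent in block $t+j$. In each block, the transmitter combines its pending conversation messages with fresh data of rate $R'$. It maps the result to a codeword in a new random codebook, drawn i.i.d. from $Q_U$, and sends $x(U_i,T_i)$. The receiver decodes by joint typicality. If $k>1$, the receiver sends its pending messages with a return-channel code of vanishing maximal error probability.

Consider the auxiliary system in which a genie corrects every channel decoding error. There, the index sent in a block is independent of that block's codebook and states. So $(U^m,S^m,E^m,Z^m)$ in each block is i.i.d. with law $Q_{USEZ}$. Lemma 2 applies, and each channel decoder errs with vanishing probability.

The real system agrees with the auxiliary one until the first such error. Averaged over the codebooks, it therefore has vanishing error probability, rate $R'$, and distortion at most $\mathbb E_Qd+\epsilon+k/L+o(1)$. To fix the codebooks, minimize the distortion plus $\lambda_m$ times the error probability, with $\lambda_m\to\infty$ slowly enough. The set of achievable pairs is closed, so letting $L\to\infty$ and $\epsilon\to0$ proves the claim.

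Now let $(R,C_F,D)\in\mathcal R$ with $R\ge0$. By Proposition 1, for every $\epsilon>0$ there is a physical $Q$ with $\rho\ge R-\epsilon$, $b\le C_F+\epsilon$ and $\mathbb E\,d\le D+\epsilon$. It has $k=1$ if $C_F=0$. Let $C_0$ be the maximum of $I(U;Z)$ over physical distributions.

Suppose $C_0>0$. Mix $Q$, with weight $1-\theta$, with a physical distribution that attains $C_0$ and has constant descriptions. For $\epsilon$ small compared with $\theta$, the mixture has $\rho>(1-\theta)R$ and distortion at most $D+2\theta$. It also has $b<C_F$ or $k=1$. Apply the claim and let $\theta\to0$.

Suppose $C_0=0$. Then $R=0$ and $I(S;\hat S|U,Z)\le I(V^k;E|U,Z)\le\epsilon$. By Pinsker's inequality, drawing the estimate from $Q_{\hat S|UZ}$ gives distortion at most $D+\epsilon+\sqrt\epsilon$. Some fixed $u$ and some deterministic estimator do at least as well. Use them at every channel use and let $\epsilon\to0$.

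### B. Proof of the Exponent Bound and of the Converse

Suppose $\Phi(R,D)<\xi\le1$. Choose $Q$ and $Q_{GF}$ with $\mathbb E_Qd\le D$ and
$$\Delta+|R-\rho|^++\mathsf D(Q_{F|G}\|P_{F|G}|Q_G)+|b-I(G;F)|^+\le\xi .$$
If $C_F=0$, Theorem 1 allows us to take $k=1$. We compare $Q$ with the physical law $Q^\circ$, using $\mathsf D(Q\|Q^\circ)\le\xi$.

Under any law,
$$I(U;Z)-I(V^k;E|U,Z)=H(Z)-H(E,Z|U)+H(E|U,V^k,Z).$$
Three applications of Lemma 3, together with part 2 of Proposition 1, give
$$\rho(Q^\circ)\ge\rho(Q)-\Delta-12\ell\sqrt\xi\ge R-13\ell\sqrt\xi .$$
Comparing $Q_{GF}$ with $Q_GP_{F|G}$ in the same way gives $I(G;F)\le C_F+8\ell\sqrt\xi$. Since $I(V^k;Z|U,E)=H(Z|U,E)-H(Z|U,E,V^k)$, we also get
$$b(Q^\circ)\le b(Q)+\Delta+8\ell\sqrt\xi\le I(G;F)+\xi+8\ell\sqrt\xi\le C_F+17\ell\sqrt\xi .$$
Pinsker's inequality gives $\mathbb E_{Q^\circ}d\le D+\sqrt\xi$. Hence $\delta\le17\ell\sqrt\xi$. Letting $\xi$ decrease to $\Phi(R,D)$ proves (5).

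Finally, let $(R,D)$ be achievable and $\epsilon>0$. By Markov's inequality, the corresponding codes satisfy
$$\liminf_{n\to\infty}\Pr\{\hat M=M,\ d^n\le D+\epsilon\}\ge\frac{\epsilon}{D+\epsilon}>0 .$$
Theorem 1 then gives $\Phi(|R-\epsilon|^+,D+\epsilon)=0$. By (5), $(|R-\epsilon|^+,C_F,D+\epsilon)\in\mathcal R$. Since $\mathcal R$ is closed, $(R,C_F,D)\in\mathcal R$. ∎

## References

[1] X. Li, V. C. Andrei, A. Djuhera, U. J. Mönich, and H. Boche, "An analysis of capacity-distortion trade-offs in memoryless ISAC systems," arXiv:2402.17058, 2024.

[2] A. Sutivong, M. Chiang, T. M. Cover, and Y.-H. Kim, "Channel capacity and state estimation for state-dependent Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[3] W. Zhang, S. Vedantam, and U. Mitra, "Joint transmission and state estimation: A constrained channel coding approach," *IEEE Trans. Inf. Theory*, 2011, arXiv:1104.0547.

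[4] C. Choudhuri, Y.-H. Kim, and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, 2013, arXiv:1203.6027.

[5] S. I. Bross and A. Lapidoth, "The rate-and-state capacity with feedback," *IEEE Trans. Inf. Theory*, 2018.

[6] M. Le Treust and M. Bloch, "State leakage and coordination with causal state knowledge at the encoder," arXiv:1812.07026.

[7] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, 1973.

[8] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, 1979.

[9] I. Csiszár and J. Körner, "Feedback does not affect the reliability function of a DMC at rates above capacity," *IEEE Trans. Inf. Theory*, 1982.

[10] Y. Oohama, "Exponential strong converse for source coding with side information at the decoder," *Entropy*, 2018.

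[11] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv preprint, 2025.

[12] H. Wu and H. Joudeh, "Strong converse exponent for remote lossy source coding," arXiv:2501.14620.

[13] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020, arXiv:1805.04625.

[14] W. Gu and M. Effros, "A strong converse for a collection of network source coding problems," in *Proc. IEEE ISIT*, 2009.

[15] M. Ahmadipour, M. Wigger, and S. Shamai, "Strong converses for memoryless bi-static ISAC," arXiv:2303.06636.

[16] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, 1985.

[17] N. Ma and P. Ishwar, "Some results on distributed source coding for interactive function computation," *IEEE Trans. Inf. Theory*, 2011; see also arXiv:0801.0756.

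[18] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," arXiv:0908.3512.

[19] A. Maor and N. Merhav, "Two-way successively refined joint source-channel coding," *IEEE Trans. Inf. Theory*, 2006.

[20] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[21] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[22] G. E. Hinton and D. van Camp, "Keeping neural networks simple by minimizing the description length of the weights," in *Proc. COLT*, 1993.
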